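# The Cost of the Multiplier Cap in a Feasible Primal-Dual Interior-Point Method with Monotone Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible interior-point method of Bakhtiari and Tits truncates its multiplier estimates at a level $Z$, equal to $10^{20}$ in their implementation. We ask how the number of iterations needed to reach a fixed neighborhood of the KKT points of a fixed problem can grow with $Z$. We use the barrier rule of that implementation, with exponent $2<\nu\le 3$. We assume $C^2$ data, linearly independent active gradients, a compact level set, and Hessian estimates that satisfy the usual bounds uniformly in $Z$. The worst case is then $\Theta(Z^3)$. It is attained in three variables, with suitably chosen, well-conditioned Hessian estimates. If the barrier term that repels non-KKT stationary points is deleted, $O(Z)$ iterations suffice to approach the stationary points. For the published line search parameters the cap cannot be removed. Without it, the method can fail on a strongly convex problem with one constraint (using identity Hessian estimates) and on a linear program over a rectangle (using exact Hessians).

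**Keywords:** nonlinear programming, primal-dual interior-point methods, monotone descent, multiplier safeguards, lower bounds

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad d_j(x)\ge0,\quad j=1,\dots,m. \tag{P}$$

The method of Panier, Tits and Herskovits [5], revisited in [8], generates feasible iterates for (P) along which $f$ decreases. Drawing on an idea from [6], Bakhtiari and Tits [1] added a vector $\phi$ to its barrier parameter. This vector keeps the search direction from becoming small near stationary points that have a negative multiplier. Their Theorem 8 shows that, under linear independence and conditions on the Hessian estimates, all accumulation points are KKT points.

The method truncates its multiplier estimates at a level $Z$, called $z_{\max}$ in [1]. The global result allows any finite $Z$, while the local rate results require $Z$ to bound the unknown optimal multipliers. This suggests taking $Z$ huge, and $Z=10^{20}$ is used in [1]. It also suggests that the global result might hold uniformly in $Z$, or with $Z=\infty$. For a related method for linear programming, the multipliers do stay bounded without a cap [10]. The cap reappears in its extension to quadratic programming [4, footnote 2].

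Known examples of a similar kind concern infeasible methods. Wächter and Biegler [9] exhibited convergence of interior-point methods to infeasible points, and Sporre and Forsgren [7] related such failures to diverging multipliers. Haeser, Hinder and Ye [2] studied multiplier growth in the absence of constraint qualifications. Closest in spirit is the example of Kanzow and Steck [3], which shows the benefit of safeguarding the multipliers of an augmented Lagrangian method. We know of no earlier upper or lower iteration bound in terms of $Z$ for the methods of [1, 5, 8].

We show that neither improvement of the global result is possible, and we find the price of a large cap. Let A denote the method of [1] with the function $\phi$ used in its implementation, and let A$_0$ denote the same method with $\phi=0$. Under Assumptions 1–4 below, our results are as follows. Here $W$ is the Hessian estimate, $\nu$ is the barrier exponent, and $\xi,\eta$ are the line search parameters.

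| Method | $W$ | Parameters | Result |
|---|---|---|---|
| A | any admissible | any | $O(Z^{\max\{3,\nu\}})$ (Theorem 5) |
| A | chosen, spectrum in $[2/3,2]$ | any | $\Omega(Z^3)$ (Theorem 11) |
| A | identity | $2\eta(1-\xi)>1$ | $\Omega(Z^2)$ (Theorem 10) |
| A$_0$ | any admissible | any | $O(Z)$ to approach stationary points (Theorem 6) |
| A, A$_0$ | identity | $2\eta(1-\xi)>1$ | $\Omega(Z)$; failure if $Z=\infty$ (Theorem 7) |
| A | exact | $\eta>1/2$ | failure on a linear program if $Z=\infty$ (Proposition 8) |

The values used in [1], namely $\nu=3$, $\xi=10^{-4}$ and $\eta=0.8$, meet all the parameter conditions. For these values the exponents are exactly $3$ for A and $1$ for A$_0$. Thus the device that prevents stalling near stationary points can cause a much longer stall away from them.

The cause is a feedback loop. The barrier parameter contains a multiple $tz$ of the multiplier estimate $z$. If the search direction leaves a constraint nearly unchanged, its multiplier is scaled by about $t/d_j(x)$, and so may grow geometrically even though the constraint is inactive. When large multipliers suppress the Newton direction, A$_0$ reduces $t$ and the multipliers shrink again. In A, the vector $\phi$ can keep $t$ large.

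Section 2 states the algorithm. Section 3 proves the upper bounds, Section 4 gives the examples, and Section 5 lists what remains open. Norms are Euclidean and arithmetic is exact. We often omit the iteration index $k$ and mark the next iterate by a superscript $+$.

## 2. The algorithm

Let $X$ be the feasible set and let $g=\nabla f$. A point $x\in X$ is *stationary* if $g(x)=\sum_j z_j\nabla d_j(x)$ for some $z$ with $z_jd_j(x)=0$ for all $j$. It is a *KKT point* if one can take $z\ge0$.

Given a strictly feasible $x$, a vector $z>0$ and a symmetric matrix $W$, put

$$w_j=z_j/d_j,\qquad H=W+\sum_j w_j\nabla d_j\nabla d_j^T .$$

The primal-dual Newton system with barrier vector $\mu$ determines a direction $\Delta x$ and a new multiplier $y=z+\Delta z$ by

$$H\Delta x=-g+\sum_j\frac{\mu_j}{d_j}\nabla d_j,\qquad y_j=\frac{\mu_j-z_j\langle\nabla d_j,\Delta x\rangle}{d_j}. \tag{1}$$

These equations imply

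$$W\Delta x=-g+\sum_j y_j\nabla d_j. \tag{2}$$

**Algorithm A** (Bakhtiari and Tits [1])

*Parameters.* $\xi\in(0,1/2)$, $\eta,\theta\in(0,1)$, $\nu>2$, $\tau\in(2,3)$, $M>0$, $z_{\min}\in(0,\infty]$, $Z\ge1$.

*Data.* A strictly feasible $x_0$ and an initial $z\in(0,Z]^m$.

*Step 1: Direction.* Select $W$. Let $(p,\zeta)$ solve (1) with $\mu=0$, and stop if $p=0$ and $\zeta\ge0$. Set

$$\phi_j=\min\{1,\max\{0,-\zeta_j-Md_j\}\},\qquad T=\|p\|^\nu+\|\phi\|, \tag{3}$$

$$\Phi=\sum_j\frac{|\zeta_j|\phi_j}{z_j},\qquad \delta=\langle g,p\rangle-\Phi,\qquad E=T\sum_j\zeta_j+\Phi,$$

$$\beta=\frac{(1-\theta)|\delta|}{\max\{E,(1-\theta)|\delta|\}},\qquad t=\beta T,\qquad \mu=(1-\beta)\phi+tz. \tag{4}$$

Let $(\Delta x,y)$ solve (1) with this $\mu$, and put $a=\|\Delta x\|$.

*Step 2: Correction.* Let $\Delta\tilde x$ minimize $\langle\Delta\tilde x,W\Delta\tilde x\rangle$ subject to

$$d_j(x+\Delta x)+\langle\nabla d_j,\Delta\tilde x\rangle=\psi\quad\text{for all } j \text{ with } y_j\ge d_j. \tag{5}$$

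Here $\psi$ is a number specified in [1], and we use only that $\psi\ge a^\tau$. If there is no minimizer, or if its norm exceeds $a$, set $\Delta\tilde x=0$.

*Step 3: Arc search.* Take the first $\alpha\in\{1,\eta,\eta^2,\dots\}$ for which $x^+=x+\alpha\Delta x+\alpha^2\Delta\tilde x$ is strictly feasible and

$$f(x^+)\le f(x)+\xi\alpha\langle g,\Delta x\rangle. \tag{6}$$

*Step 4: Update.* Set

$$z_j^+=\min\{Z,\max\{y_j,\min\{z_{\min},a^2\}\}\} \tag{7}$$

and return to Step 1.

Algorithm A$_0$ is obtained by setting $\phi=0$.

*Remark 1.* The theory in [1] allows a class of functions $\phi$. Formula (3), with $M=10^3$, is the one implemented there. The update (7) covers both the stated algorithm ($z_{\min}=\infty$) and the implemented one ($z_{\min}=10^{-4}$). Algorithm A$_0$ uses the search direction of [5, 8], but omits their special treatment of constraints with negative multiplier estimates.

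By [1, Eq. (23)],

$$\langle g,\Delta x\rangle\le\theta\delta\le0. \tag{8}$$

This follows from the identity $\langle g,\Delta x\rangle=\delta+\beta E$, which also holds for A$_0$. Put $t_0=1-\theta$. Since $\Phi\le|\delta|$, we have

$$\sum_j\zeta_j\le0\quad\Longrightarrow\quad \beta\ge t_0. \tag{9}$$

We make the following assumptions. All our examples satisfy them.

*Assumption 1.* The functions $f$ and $d_j$ are $C^2$.

*Assumption 2.* At each point of $X$ the active constraint gradients are linearly independent.

*Assumption 3.* The set $K=\{x\in X: f(x)\le f(x_0)\}$ is compact.

*Assumption 4.* There are $\sigma_1,\sigma_2>0$, independent of $k$ and $Z$, such that $H\succeq\sigma_1I$ and $\|W\|\le\sigma_2$.

## 3. Complexity analysis

Fix an open set $U$ that contains the KKT points in $K$. For A$_0$, require $U$ to contain all stationary points in $K$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem, on $K,U,\sigma_1,\sigma_2$, and on the parameters other than $Z$.

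At a given iteration put

$$R=\max\{1,\max_jz_j\}\le Z,\qquad \ell=\min\{1,\min_jz_j\},\qquad \bar t=\max_j\mu_j/z_j .$$

By (4), $\bar t\le T/\ell$, and $\bar t=t$ if $\phi=0$. With $\|e\|_H^2=\langle e,He\rangle$, Assumption 4 gives

$$\|e\|^2+\sum_jw_j\langle\nabla d_j,e\rangle^2\le C\|e\|_H^2\quad\text{for all } e. \tag{10}$$

We first estimate the direction and then the step length. Individual iterations may achieve very little, so the final argument considers several consecutive ones.

**Lemma 1.** *Under Assumptions 1–4,*

(i) $\|p\|_H\le C$, $\ t\le T\le C$, *and* $\|\zeta\|\le C(1+\sqrt R\,\|p\|_H)$;

(ii) $\|y\|\le C(1+R(t+a))$;

(iii) $a\le\|p\|+C\sqrt R\,\bar t$ *and* $\|y\|\le C(\sqrt R+R\bar t)$.

*Proof.* By compactness and Assumption 2, there is $\rho>0$ such that the gradients indexed by $J=\{j:d_j(x)\le\rho\}$ are linearly independent uniformly in $x\in K$. Hence (2) yields

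$$\|y\|\le C\Big(1+a+\max_{j\notin J}|y_j|\Big), \tag{11}$$

and likewise with $(\zeta,\|p\|)$ in place of $(y,a)$. For $j\notin J$ we have $w_j\le R/\rho$.

The identity $\|p\|_H^2=-\langle g,p\rangle$ bounds $\|p\|_H$, and hence $T$. By (10), $|\zeta_j|\le C\sqrt{w_j}\|p\|_H$. This proves (i). Claim (ii) follows from (1), (11) and $\mu_j\le1+tR$.

For (iii), put $t_j=\mu_j/z_j$. Choose a vector $u$ with $\|u\|\le C\bar t$ and $\langle\nabla d_j,u\rangle=t_j$ for $j\in J$. Then $e=\Delta x-p-u$ satisfies

$$He=-Wu+\sum_{j\notin J}w_j\big(t_j-\langle\nabla d_j,u\rangle\big)\nabla d_j .$$

Taking the inner product with $e$ and using (10) gives $\|e\|_H\le C\sqrt R\,\bar t$, which bounds $a$. For $j\notin J$,

$$|y_j-\zeta_j|=w_j\,|t_j-\langle\nabla d_j,u+e\rangle|\le CR\bar t.$$

Now apply (i) and (11). □

**Lemma 2.** *Under Assumptions 1–4, if $x\notin U$, then*

$$|\delta|\ge c/R,\qquad a\ge c|\delta|,\qquad T\ge cR^{-\nu},\qquad t\ge c\min\{T,1/R\}.$$

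*Proof.* We claim that $R\|p\|_H^2+\|\phi\|\ge c$. Otherwise this quantity tends to zero along a sequence of admissible triples $(x,z,W)$. By Lemma 1(i) we may assume that $x\to\bar x\in K\setminus U$ and $\zeta\to\bar\zeta$. Since

$$\zeta_j^2d_j=z_jw_j\langle\nabla d_j,p\rangle^2\le CR\|p\|_H^2\to0,$$

equation (2) shows that $\bar x$ is stationary with multiplier $\bar\zeta$. For A$_0$ this is a contradiction. For A, $\phi\to0$ gives $\bar\zeta_j\ge-Md_j(\bar x)$. By complementarity $\bar\zeta\ge0$, again a contradiction.

Since $\phi_j\le|\zeta_j|$, we get $|\delta|\ge\|p\|_H^2+\|\phi\|^2/R\ge c/R$. The bound on $a$ follows from (8). The bound on $T$ follows from the claim and $\|p\|_H^2\le C\|p\|$. Finally, Lemma 1(i) and $R|\delta|\ge c$ give

$$E\le CT\big(1+\sqrt{R|\delta|}\big)+|\delta|\le C(1+TR)|\delta| .$$

Thus $\beta\ge c/(1+TR)$, which bounds $t$. □

Define

$$G=\max\Big\{1,\ \max_j\frac{t-\langle\nabla d_j,\Delta x\rangle}{d_j}\Big\}.$$

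By (1), the $j$th fraction is at most $y_j/z_j$. Hence $G\le\max\{1,\|y\|/\ell\}$.

**Lemma 3.** *Under Assumptions 1–4, $f(x)-f(x^+)\ge\xi\theta\alpha|\delta|$, and*

$$\alpha\ge c\min\Big\{\frac1G,\ \frac{t}{a+a^2},\ \frac{|\delta|}{a+a^2}\Big\}. \tag{12}$$

*Proof.* The first claim follows from (6) and (8). Consider any trial value $\alpha$ below the right side of (12). The trial point lies in a fixed compact neighborhood of $K$. Its function values therefore differ from their linearizations along $\alpha\Delta x$ by at most $C\alpha^2(a+a^2)$.

Since $\alpha\le1/G$, we have $d_j+\alpha\langle\nabla d_j,\Delta x\rangle\ge\alpha t$. By (8), the linearization of $f$ satisfies (6) with margin at least $(1-\xi)\theta\alpha|\delta|$. For small $c$ the trial value is thus accepted. Backtracking loses at most a factor $\eta$. □

Put $\bar\nu=\max\{3,\nu\}$.

**Lemma 4.** *Let Assumptions 1–4 hold, let $x\notin U$, and fix $c_1>0$. Suppose that either* (a) *$\ell\ge c_1$, or* (b) *$a<1$ and $\ell\ge c_1(R/Z)^2$. Then $f(x)-f(x^+)\ge cZ^{-\bar\nu}$.*

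*Proof.* We multiply each term of (12) by $|\delta|\ge c/R$.

In case (a), Lemma 1(iii) gives $a\le C\sqrt Z$ and $G\le CZ$. In case (b), Lemma 1(ii) gives $G\le CR/\ell\le CZ^2/R$. In both cases

$$|\delta|/G\ge cZ^{-2},\qquad a+a^2\le CZ,\qquad \delta^2/(a+a^2)\ge cZ^{-3}.$$

If $T\ge1/R$, then $t\ge c/Z$ and the remaining term is also at least $cZ^{-3}$.

If $T<1/R$, then $t\ge cT$ and $a\le T^{1/\nu}+C\sqrt R\,T/\ell$. In both cases (a) and (b) we now have $a\le C$. Using $T\ge cR^{-\nu}$ and $\ell\ge c_1(R/Z)^2$, we obtain

$$\frac{|\delta|\,t}{a+a^2}\ge\frac cR\min\Big\{T^{1-1/\nu},\frac{\ell}{\sqrt R}\Big\}\ge c\min\{Z^{-\nu},Z^{-2}\}.\qquad\square$$

**Theorem 5.** *Under Assumptions 1–4, for all sufficiently large finite $Z$, Algorithm A reaches $U$ within $CZ^{\max\{3,\nu\}}$ iterations.*

*Proof.* Suppose that $x_{k-1},\dots,x_{k+3}\notin U$. We show that one of these five iterations decreases $f$ by at least $cZ^{-\bar\nu}$. Since $f$ is bounded on $K$, this suffices.

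Let $\Lambda=1+2\max_{j,\,x\in K}\|\nabla d_j(x)\|$. Call an iteration *centered* if $a<1$ and $t\ge\Lambda a$.

Suppose first that some $i\in\{k,k+1\}$ is not centered. If $a_i\ge1$, then (7) gives $\ell_{i+1}\ge c$, and Lemma 4(a) applies to iteration $i+1$. Otherwise $a_i<1$ and $t<\Lambda a_i$ at iteration $i$. Lemma 1(ii), the bound $a_i\ge c/Z$ and (7) then give

$$R_{i+1}\le CZa_i,\qquad \ell_{i+1}\ge ca_i^2\ge c(R_{i+1}/Z)^2 .$$

If $a_{i+1}<1$, Lemma 4(b) applies to iteration $i+1$. If $a_{i+1}\ge1$, Lemma 4(a) applies to iteration $i+2$.

Now suppose that $k$ and $k+1$ are both centered. At a centered iteration, (1) gives $y_j\ge w_jt/2$. Also $t\ge a\ge c/Z$, so Lemma 1(ii) gives $\|y\|\le CZt$. Therefore

$$w_j\le CZ\quad\text{for all } j. \tag{13}$$

If $G_k\le Z^2$ or $\alpha_k\ge Z^{-2}$, Lemma 3 shows that iteration $k$ decreases $f$ by at least $cZ^{-3}$. Otherwise let $j$ attain the maximum defining $G_k$. At iteration $k$ we then have $d_j\le CZ^{-2}$ and $y_j\ge Z^2z_j$. Moreover $z_j\ge cZ^{-2}$, because $a_{k-1}\ge c/Z$. Thus $z_j^+\ge c$ and

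$$d_j(x_{k+1})\le d_j(x_k)+C\alpha_k\le CZ^{-2}.$$

For large $Z$ this contradicts (13) at iteration $k+1$. □

**Theorem 6.** *Under Assumptions 1–4, for finite $Z$, Algorithm A$_0$ reaches any given open set $U$ containing the stationary points in $K$ within $CZ$ iterations.*

*Proof.* Suppose that $x_0,\dots,x_{N-1}\notin U$. Here $\bar t=t\le T$. Lemma 1(iii), (7) and $T\ge cR^{-\nu}$ give

$$R_{k+1}\le C\big(\sqrt{R_k}+T_kR_k\big)\le CT_k^{1/(2\nu)}R_k .$$

Hence there are constants $B\ge2$ and $c_0>0$ such that $R_{k+1}\le BR_k$ always, and $R_{k+1}\le B^{-3}R_k$ when $T_k<c_0$. If $T_k<c_0$ for $n_0$ indices, then $1\le R_N\le ZB^{N-4n_0}$. So at least

$$N-1-2n_0\ge\tfrac12(N-\log_2Z)-1$$

indices $k$ satisfy both $T_{k-1}\ge c_0$ and $T_k\ge c_0$.

At such an index $|\delta_{k-1}|\ge c$ and $|\delta_k|\ge c$. Thus $a_{k-1}\ge c$, $\ell_k\ge c$ and $G_k\le CZ$. Also $c/Z\le t\le C$ and $a+a^2\le C(1+Zt^2)$. Each term in (12) is therefore at least $c/Z$, and so is the decrease of $f$. It follows that $N\le CZ$. □

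## 4. Examples

In every example the problem and the initial data are independent of $Z$. Subscripts on $z,y,\zeta,w,d$ refer to constraints. We use three elementary facts.

**(F1)** Suppose that (6) is equivalent to $\alpha\le\bar\alpha$, where $\bar\alpha<1$, and that all such steps are strictly feasible. Then $\eta\bar\alpha<\alpha\le\bar\alpha$.

**(F2)** Suppose that a constraint $d=r-v^2/2$ occurs in (5), where $r\le1$ and $v$ is a variable with $|v|\le1$. If $a\ge2$, then $\Delta\tilde x=0$. Indeed, (5) would require $|\Delta\tilde v|\ge a^2-1>a$.

**(F3)** Suppose that $W=I$ and that $v$ occurs only in such a constraint and in a term $v^2/2$ of $f$. For that constraint put $\kappa=zv^2/(d+zv^2)$ and $\hat t=\mu/z$. Then (1) and (2) give

$$p_v=-(1-\kappa)v,\qquad \zeta=-\kappa,\qquad y=\frac{z(\hat t-v^2)}{d+zv^2}=\frac{\kappa(\hat t-v^2)}{v^2},$$

and $\Delta v=-P/v$, where $P=v^2(1+y)$.

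We also write $\lambda=2\eta(1-\xi)-1$.

### 4.1. A strongly convex problem

Consider

$$\min\ \tfrac12(s^2+v^2)\quad\text{s.t.}\quad \tfrac12(1-v^2)\ge0. \tag{14}$$

We take $W=I$, which is the Hessian of the Lagrangian at the solution.

**Theorem 7.** *Suppose $\lambda>0$. Fix $0<|v_0|<1$ and any initial multiplier $z>0$. For every sufficiently large $s_0$, Algorithms A and A$_0$ with $W=I$ behave as follows on (14).*

(i) *There is $c>0$ such that, for all large $Z$, $s_k\ge s_0/2$ whenever $k\le cZ$.*

(ii) *If $Z=\infty$, the iterates converge to a nonstationary interior point $(s^*,0)$ with $s^*\ge s_0/2$.*

*Proof.* Let $\varepsilon=\min\{1,zv_0^2\}$, with $z$ the initial multiplier. We show that, while $s\in[s_0/2,s_0]$,

$$0<|v|\le|v_0|,\qquad z\ge\min\{Z,\varepsilon/v^2\},\qquad Zv^2\ge\varepsilon', \tag{15}$$

where $\varepsilon'>0$ is chosen below. Constants may depend on $s_0$.

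By (F3) and (9), $t_1\le\hat t\le t_2$, where $t_1=t_0(s_0/2)^\nu$ and $t_2$ is independent of $Z$ and $\varepsilon'$. Also $\Delta s=-s$, so $a\ge2$. The correction vanishes, either by (F2) or because (5) is empty. Condition (6) reads $\alpha\le\bar\alpha$, where

$$\bar\alpha=\frac{\varrho v^2}{P},\qquad \varrho=2(1-\xi)\frac{1+s^2/P}{1+s^2v^2/P^2}.$$

The next iterate satisfies $v^+=v(1-\varrho\,\alpha/\bar\alpha)$.

*Case 1: $Zv^2\ge\varepsilon$.* Then $\kappa\ge\varepsilon/2$, so $P\ge yv^2\ge P_0:=\varepsilon(t_1-1)/2$. Since $\nu>2$, we have $s_0^2/P_0\to0$ as $s_0\to\infty$. For large $s_0$, therefore, $\eta\varrho\ge1+\lambda/2$ and $\varrho\le2-\xi$. By (F1),

$$\tfrac\lambda2|v|\le|v^+|\le(1-\xi)|v|,\qquad \alpha\le2v^2/P_0 .$$

Moreover $y(v^+)^2\ge\lambda^2P_0/4\ge\varepsilon$.

*Case 2: $Zv^2<\varepsilon$.* Then $z=Z$ and, for large $Z$, $1/4\le d+zv^2\le3/2$. Hence $y\ge Z$, $z^+=Z$, and

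$$\varepsilon'\le Zv^2\le P\le C_1Zv^2,\qquad C_1=1+4t_2 .$$

For large $Z$ it follows that $\varrho\le C$ and $\eta\varrho\ge(1+\lambda/2)(1+s^2/P)$. By (F1),

$$\tfrac\lambda2|v|\le|v^+|\le CZ^{-1/2},\qquad \alpha\le C/Z .$$

In addition, $|v^+|\ge|v|$ if $P\le s^2$.

The first two conditions in (15) are thus preserved. For the third, take $\varepsilon'=(\lambda/2)^2\min\{\varepsilon,s_0^2/(4C_1)\}$. If $Zv^2\ge(2/\lambda)^2\varepsilon'$, then $Z(v^+)^2\ge\varepsilon'$. Otherwise Case 2 holds with $P\le s^2$, and $|v|$ does not decrease.

The two cases give $v_k^2\le(1-\xi)^{2k}+C/Z$. For large $s_0$, therefore,

$$\sum_{k<N}\alpha_k\le\frac{2}{\xi P_0}+\frac{CN}Z\le\frac14+\frac{CN}{Z}.$$

Since $s_{k+1}=(1-\alpha_k)s_k$, this proves (i). If $Z=\infty$, only Case 1 occurs, and (ii) follows. □

### 4.2. A linear program over a rectangle

From now on let $b=2+M$ and $0<r\le t_0/16$. The next example shows that exact Hessians do not make the cap dispensable:

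$$\min\ bs\quad\text{s.t.}\quad d_1=r+s\ge0,\quad d_2=r-s\ge0,\quad d_3=\varepsilon+v\ge0,\quad d_4=\varepsilon-v\ge0 . \tag{16}$$

Its optimal value is $-br$, and its stationary points have $s=\pm r$.

**Proposition 8.** *Let $\eta>1/2$, $Z=\infty$ and $W=0$, and let $\varepsilon>0$ be sufficiently small. Suppose that initially*

$$0<s<r,\quad (2\eta-1)\varepsilon\le|v|<\varepsilon,\quad b/s\le z_2\le z_1\le z_2+b,\quad z_3=z_4\ge1. \tag{17}$$

*Then all iterates of Algorithm A on (16) have $f>0$, and no accumulation point is stationary.*

*Proof.* We show that (17) is preserved and that $s$ decreases. From (17), $H\succeq I$ and $0\le w_2-w_1\le2sw_2/r$. Hence

$$p=\Big(\frac{-b}{w_1+w_2},0\Big),\qquad \zeta=\frac{b}{w_1+w_2}(w_1,-w_2,0,0)$$

satisfy $\|p\|\le1$, $\sum_j\zeta_j\le0$ and $\zeta_2\le-b/2$. Thus $\phi=(0,1,0,0)$ and $t_0\le t\le2$. Equation (1) gives

$$0<-\Delta s=\frac{b+t(w_2-w_1)+(1-\beta)/d_2}{w_1+w_2}\le\frac{5s}{r},\qquad \Delta v=-\frac{tv}\varepsilon .$$

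It also gives $y_3=y_4=tz_3/\varepsilon$ and $y_1\ge tw_1\ge8z_1$. By (2), $y_2=y_1-b\ge2z_2$.

Constraints 3 and 4 occur in (5), and adding their equations gives $\psi=\varepsilon$. For small $\varepsilon$ this contradicts $\psi\ge((2\eta-1)t_0)^\tau$. So $\Delta\tilde x=0$.

The bounds on $v$ hold strictly if and only if $\alpha<\hat\alpha:=(\varepsilon/t)(1+\varepsilon/|v|)$. For small $\varepsilon$ we have $\hat\alpha\le r/10$, so all such steps are accepted and give $s/2\le s^+<s$. Therefore $\alpha\ge\eta\hat\alpha$, and

$$|v^+|\ge\eta(|v|+\varepsilon)-|v|\ge(2\eta-1)\varepsilon .$$

Together with (7), these estimates give (17) at the next iterate. □

### 4.3. The quadratic and cubic lower bounds

Let $h$ be a smooth function with $h'>0$, $h(-2)=0$, and $h(s)=e^s$ for $s\ge-1$. The last two problems have the constraints

$$d_1=r\,h(s)\ge0,\qquad d_2=r\,h(-s)\ge0,\qquad d_3=r-v^2/2\ge0. \tag{18}$$

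Their objective is $bs$ plus a convex quadratic in the other variables, with optimal value $-2b$. We start with $f(x_0)<2b$, so all stationary points in $K$ are minimizers. By Theorem 6, A$_0$ reaches any fixed neighborhood of the minimizers in $O(Z)$ iterations.

The product $d_1d_2$ is constant near $s=0$. Once $z_1=z_2=Z$, the large barrier terms of these two constraints cancel, while $\phi$ holds both multipliers at the cap. The next lemma makes this precise. For a small $\sigma>0$, consider the conditions

$$\frac b{r\sigma}\le z_1\le z_2\le e^{6\sigma}z_1, \tag{19}$$

$$0\le s\le3\sigma,\qquad\text{and either } s\ge\sigma \text{ or } z_1=Z. \tag{20}$$

**Lemma 9.** *Let $\sigma$ be small and $Z$ large. Consider an iteration of Algorithm A with $W=\operatorname{diag}(1,\hat W)$, where $s$ is the first variable. Suppose that (19) and (20) hold, that $\zeta_3\le0$, and that the part of $p$ other than $p_s$ has norm at most $1/2$. Put $D=-b\Delta s$. Then, with $C$ independent of $\sigma$,*

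(i) $t_0\le t\le3$, $\ 0<D\le C\sigma$, *and* $|\Delta s|\le1$;

(ii) *if $z_1=Z$, then* $1/(2rZ)\le D\le C/Z$;

(iii) *$z^+$ satisfies (19), and* $z_1^+\ge\min\{Z,\,t_0z_1/(3r)\}$.

*Proof.* We have $d_1'=d_1\le3r$ and $-d_2'=d_2\le3r$. The variable $s$ decouples in (1), with diagonal entry $H_s=1+z_1d_1+z_2d_2$. This entry satisfies

$$2rz_1\le H_s\le1+6rz_2\le2z_2 .$$

Thus $|p_s|=b/H_s\le\sigma/2$, $\zeta_1=bz_1/H_s$, and $\zeta_2=-bz_2/H_s\le-b/2$. It follows that $\phi_1=0$, $\phi_2=1$, $1\le T\le3$ and $\sum_j\zeta_j\le0$. Now (9) bounds $t$. The rest of (i) and (ii) follows from

$$\Delta s=-\frac{b+t(z_2-z_1)+1-\beta}{H_s}.$$

By (1), $y_1\ge t_0z_1/(3r)\ge2z_1$ and $y_2\ge z_2(t/d_2-|\Delta s|)\ge2z_2$. This proves (iii) if $z_1=Z$. Otherwise $s\ge\sigma$, and (2) gives

$$y_2d_2=y_1d_1-(b+\Delta s),\qquad 0<b+\Delta s<b .$$

Since $y_1(d_1-d_2)\ge2r\sigma z_1\ge b$, we obtain $y_1\le y_2\le e^{6\sigma}y_1$. The truncation (7) preserves these two inequalities. □

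We start with $s_0\in[2\sigma,3\sigma]$ and put $k_0=\lceil\log_2Z\rceil$. While Lemma 9 applies, $z_1$ at least doubles at each iteration until it reaches $Z$, which happens by iteration $k_0$. If the step lengths before iteration $k_0$ sum to at most $\sigma$, then $s_k\ge\sigma$ for $k\le k_0$. Condition (20) then persists as long as $s\ge0$, and

$$s_N\ge\sigma-\frac CZ\sum_{k<N}\alpha_k. \tag{21}$$

It remains to control the other variables and the step lengths.

**Theorem 10.** *Suppose $\lambda>0$, and let $r=\lambda^2t_0/40$. Apply Algorithm A with $W=I$ to minimize $bs+v^2/2$ subject to (18). There are a set of initial data with nonempty interior and a constant $c>0$ such that, for these data and all large $Z$, $f(x_k)\ge0$ whenever $k\le cZ^2$.*

*Proof.* Choose $\sigma$ small and then $\bar v>0$ small. In addition to (19) and (20), we maintain

$$|v|\le\bar v,\qquad Z|v|\ge\lambda/5,\qquad z_1,z_3\ge\min\{Z,r/v^2\}.$$

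These hold initially, for large $Z$, if $0<|v_0|\le\bar v$ and $z_1,z_3\ge r/v_0^2$. By (F3), Lemma 9 applies, and $t_0\le\hat t\le4$. In both cases below $y_3\ge d_3$ and $a\ge2$, so $\Delta\tilde x=0$ by (F2). Then (6) reads

$$\alpha\le\bar\alpha=\frac{\varrho}{1+y_3},\qquad \varrho=2(1-\xi)(1+D/P),$$

and $v^+=v(1-\varrho\,\alpha/\bar\alpha)$. When (F1) applies, it gives $|v^+|\ge\lambda|v|$, and also $|v^+|\ge|v|$ if $P\le D$.

*Case 1: $Zv^2\ge r$.* Then $\kappa\ge1/2$, so $P\ge y_3v^2\ge t_0/4$ and $a\ge P/|v|\ge2$. For small $\sigma$ we have $\varrho\le2-\xi$. So (F1) applies, $|v^+|\le(1-\xi)|v|$, and $\alpha\le Cv^2$. The multiplier bounds persist because $y_3(v^+)^2\ge\lambda^2t_0/4\ge r$ and $t_0/(3r)\ge\lambda^{-2}$.

*Case 2: $Zv^2<r$.* Then $z_1=z_3=Z$, and

$$t_0Z/(4r)\le y_3\le8Z/r .$$

So both multipliers stay at $Z$. Also $a\ge|v|y_3\ge\lambda t_0/(20r)\ge2$ and $P\ge c/Z$. By Lemma 9(ii), $\varrho\le C$. Hence (F1) applies, $\alpha\le C/Z$, and $|v^+|\le CZ^{-1/2}$.

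If $Z|v|\le1/5$, then Case 2 holds with $P\le9Zv^2/r\le1/(2rZ)\le D$, so $|v|$ does not decrease. This preserves $Z|v|\ge\lambda/5$.

The two cases give $v_k^2\le(1-\xi)^{2k}\bar v^2+C/Z$, and hence $\sum_{k<N}\alpha_k\le C(\bar v^2+N/Z)$. For $N\le k_0$ this is at most $\sigma$. The claim follows from (21). □

For the last factor of $Z$, the Hessian estimate transfers the large component $\Delta v$ to a new variable $u$, in which $f$ is curved. The line search then takes steps whose average size is $O(Z^{-2})$. An occasional longer step reflects $v$ and restarts the process.

**Theorem 11.** *Fix any values of the parameters other than $Z$, and let $r=t_0/16$. Apply Algorithm A to minimize $bs+u^2/2$ over $(s,v,u)$ subject to (18). There are a set of initial data with nonempty interior and a constant $c>0$ with the following property. For these data and all large $Z$, the matrices $W_k$ can be chosen with eigenvalues in $[2/3,2]$ so that $f(x_k)\ge0$ whenever $k\le cZ^3$.*

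*Proof.* Put $L=30/(\eta t_0)$ and $q=\max\{1-2\xi,1-\eta\}<1$. Choose small positive constants $\varepsilon$, $\sigma$ and $\bar v$, in this order. The constants $C$ below do not depend on them. In addition to (19) and (20), we require initially, and then maintain,

$$0<|v|\le\bar v,\qquad |u|\le\varepsilon|v|,\qquad z_3v^2\ge r/4. \tag{22}$$

We use

$$W=\begin{pmatrix}1&0&0\\0&1&\gamma\\0&\gamma&1\end{pmatrix}^{-1},\qquad |\gamma|\le\tfrac12,\quad \gamma uv\ge0 .$$

*The direction.* By (22), $\kappa=z_3v^2/(d_3+z_3v^2)$ lies in $[1/5,1]$. Equations (1) and (2) give

$$\Delta v=-vy_3-\gamma u,\qquad \Delta u=-\gamma vy_3-u,\qquad v^2y_3=\kappa\,(\mu_3/z_3-\gamma uv).$$

Setting $\mu=0$ shows that $-\varepsilon/2\le\zeta_3\le0$ and $\|(p_v,p_u)\|\le1/2$. So Lemma 9 applies. Since $d_3\ge r/2$, we have $\phi_3=0$ if $\varepsilon\le Mr$. Thus $\mu_3=tz_3$, and

$$t_0/6\le v^2y_3\le Q\le4,\qquad\text{where } Q=-v\Delta v .$$

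In particular $y_3\ge d_3$ and $a\ge2$, so $\Delta\tilde x=0$ by (F2).

Put $A=|\Delta u|=|\gamma v|y_3+|u|$, so that $u\Delta u=-|u|A$. Condition (6) reads

$$\alpha\le\bar\alpha=2(1-\xi)\frac{D+|u|A}{A^2}.$$

If $|\gamma|=1/2$, then $A\ge t_0/(12|v|)$, and therefore

$$\bar\alpha\le C(Dv^2+|u||v|)\le C(\sigma+\varepsilon)v^2<Lv^2 . \tag{23}$$

*The choice of $\gamma$.* If $Zv^2\ge r$, take $|\gamma|=1/2$ and call the iteration *slow*. Otherwise choose $\gamma$ so that $\bar\alpha=Lv^2$, and call the iteration a *reflection*. Such a $\gamma$ exists by the intermediate value theorem. Indeed, by (4), $1/\bar\alpha$ is continuous in $\gamma$. At $\gamma=0$ it is less than $1<1/(Lv^2)$, and at $|\gamma|=1/2$ it exceeds $1/(Lv^2)$ by (23).

In both cases $\bar\alpha\le Lv^2$, so (F1) applies for small $\bar v$. We have $v^+=v(1-\alpha Q/v^2)$. In a slow iteration, (23) gives

$$|v^+|\ge\tfrac{1+q}2|v|,\qquad \tfrac{t_0}6\alpha\le v^2-(v^+)^2\le8\alpha. \tag{24}$$

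In a reflection, $5\le\alpha Q/v^2\le4L$ and $r/4\le Zv^2<r$. Hence

$$|v^+|\ge4|v|,\qquad 4r/Z\le(v^+)^2\le C/Z,\qquad \alpha\le C/Z. \tag{25}$$

In both cases $\eta|u|\le\alpha A\le2(1-\xi)(|u|+D/A)$. Thus $|u^+|\le q|u|+2D/A$. Using $D/A\le\sqrt{D\bar\alpha}$ for reflections, we obtain

$$|u^+|\le q|u|+\begin{cases}CD|v|&\text{in a slow iteration,}\\ C\sqrt D\,|v|&\text{in a reflection.}\end{cases} \tag{26}$$

*Invariance.* For large $Z$, (24) and (25) give $0<|v^+|\le\bar v$. For small $\sigma$, (26) gives

$$|u^+|\le(q\varepsilon+C\sqrt\sigma)|v|\le\varepsilon|v^+| .$$

Also $Z(v^+)^2\ge r/4$ and $y_3(v^+)^2\ge t_0/24\ge r/4$. Hence (22) is preserved.

Let $n(N)$ be the number of reflections before iteration $N$. Summing (24) and (25) gives

$$\sum_{k<N}\alpha_k\le C\big(\bar v^2+n(N)/Z\big). \tag{27}$$

For $N\le k_0$ this is at most $\sigma$, as required for (20) and (21).

*Counting reflections.* Let $n_1$ be the number of reflections with index in $[k_0,N)$. If $n_1>0$, let $k_1$ be the first of them. From iteration $k_1$ on, $|v|\le CZ^{-1/2}$ and $D\le C/Z$. Summing (26) yields

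$$\sum_{k_1\le k<N}|u_k|\le C\big(Z^{-1/2}+NZ^{-3/2}+n_1Z^{-1}\big).$$

By (23), the slow step lengths in this range sum to at most

$$C\big(Z^{-1}+NZ^{-2}+n_1Z^{-3/2}\big).$$

Between successive reflections, $v^2$ falls from at least $4r/Z$ to below $r/Z$. By (24), the same sum is therefore at least $3r(n_1-1)/(8Z)$. For large $Z$, comparing the two bounds gives $n_1\le C(1+N/Z)$.

Since $n(N)\le k_0+n_1$, inequalities (27) and (21) yield

$$s_N\ge\sigma-C/Z-CN/Z^3 .$$

The right side is nonnegative for $N\le cZ^3$. This closes the induction and proves the theorem. □

Theorems 5, 6, 7 and 11 combine as follows.

**Corollary 12.** *Under Assumptions 1–4, consider the worst-case growth, as $Z\to\infty$, of the number of iterations needed to reach a fixed set $U$ as in Section 3 on a fixed problem. For Algorithm A with $2<\nu\le3$ its order is exactly $Z^3$. For Algorithm A$_0$ with $2\eta(1-\xi)>1$ its order is exactly $Z$.*

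## 5. Concluding remarks

With the published parameters, the global convergence theorem of [1] cannot be made uniform in the multiplier cap, and it is false without the cap. The examples need no failure of linear independence, and they stall far from every stationary point. They do not conflict with the good numerical results in [1], since they are worst-case constructions.

Several cases remain open. For $\nu>3$ the exponent of Algorithm A lies between $3$ and $\nu$. For $W=I$ and the published parameters it lies between $2$ and $3$. Our upper bounds do not cover unbounded functions $\phi$, or exact Hessians whose norm grows with $Z$. For exact Hessians we have proved failure without the cap, but no polynomial lower bound for a finite cap.
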